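\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsmath,latexsym,natbib}

\newtheorem{theo}{Theorem}
\newcommand{\epr}{\hfill $\Box$\par\medskip}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bbeta}{\pmb{\beta}}
\newcommand{\Un}{\mathbf{1}}
\newcommand{\BS}{\mathbb{S}^{p-1}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Approximate marginal stability and the mean of geostatistical compositional data: sharp bounds, uniform in the sample size}
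\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Allard and Marchant showed that a continuous, reflexive and marginally stable mean of compositions with at least three parts is a weighted arithmetic mean. Their theorem gives no information once marginal stability fails. It is strengthened here to an inequality that applies to every square integrable mean: the root mean square distance to the affine means with common weights is at most a constant times the departure from marginal stability, and the constant does not depend on the sample size. For independent, identically distributed data, such a constant exists if and only if it exists for a single observation. Its best value is computed for all Dirichlet laws, and equals $\sqrt6$ for uniform ternary data. The inequality is then proved for spatially dependent data driven by a latent field. For a Gaussian field the constant grows linearly with the condition number of the covariance matrix, and this rate is optimal. When a bias term takes the place of reflexivity, one obtains a two-sided estimate of the distance to the weighted arithmetic means. It follows that no estimator, linear or not, can improve on kriging with common weights without a proportional amount of instability or bias.
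\end{abstract}

\section{Introduction}

This paper is concerned with summarizing a sample of compositions $\bx_1,\dots,\bx_n$, which are points of the simplex
$$\BS=\{(x^1,\dots,x^p):\ x^k\ge0,\ x^1+\dots+x^p=1\},$$
by a central value $\bM(\bx_1,\dots,\bx_n)$. A mean is \emph{marginally stable} when its $k$th part depends only on the $k$th parts of the data. The normalized geometric mean does not have this property. For two copies of $(0.2,0.4,0.4)$ its first part is $0.2$. For $(0.2,0.7,0.1)$ and $(0.2,0.1,0.7)$ it is $0.274$, although the first parts of the data have not changed.

\citet{AM} proved that, for $p\ge3$, marginal stability, reflexivity and continuity leave only the weighted arithmetic means, with the same weights for all parts, and they drew consequences for kriging. The statement has antecedents in the theory of allocation and of opinion pooling \citep{AW,McConway}. \citet{ANW} and \citet{Genest} dropped the unanimity condition, which introduces a constant term, and \citet{WS} considered finite sets of values.

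In all these works the axiom holds exactly. A practitioner may well accept a small violation, say a small fraction of the standard error, in return for a more accurate estimator. Does this tolerance admit essentially new means? The standard error is typically of order $n^{-1/2}$. A useful answer must therefore be linear in the size of the violation, with a constant that does not grow with $n$. It must also allow for spatial dependence.

\medskip

Similar questions have been studied for voting. Quantitative forms of Arrow's theorem are due to \citet{Kalai} and \citet{Mossel}, and \citet{KM} considered correlated voters. \citet{FF} relaxed the independence axiom by a spectral method; their point of view is close to the one taken here. Approximate judgment aggregation was studied by \citet{Nehama}. \citet{AF} obtained bounds free of $n$ for all Boolean predicates and for some predicates over larger finite alphabets, with a dependence on the error that is in general far from linear. These results concern finitely many input and output values. For real-valued aggregation, \citet{Nascimento} proved stability in the uniform norm when the Pareto axioms are relaxed, the aggregate utility being affine by assumption. We know of no earlier mean square bound for marginal stability that is uniform in $n$.

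\medskip

Our first result gives a necessary and sufficient condition for such a bound when the data are independent, and the best constant for Dirichlet data. The theorem of Allard and Marchant follows from the case of zero violation. Our second result proves the bound for hierarchical geostatistical models, with the optimal order of growth in the strength of the spatial dependence.

Section~\ref{sec:primer} recalls the axioms and defines their quantitative versions. Independent data are treated in Sect.~\ref{sec:indep} and spatial data in Sect.~\ref{sec:geo}. The scope of the results is discussed in Sect.~\ref{sec:disc}. The two main proofs are in the Appendices.

\section{A primer to exact and approximate axioms}
\label{sec:primer}

\subsection{Exact axioms}

Throughout, $p\ge3$. The sample is $\bX=(\bx_1,\dots,\bx_n)$, its $k$th column is $X^k=(x_1^k,\dots,x_n^k)$, and its arithmetic average is $\bar\bx$. For a mapping $\bF:(\BS)^n\to\BR^p$ we write $s\bF=F^1+\dots+F^p$. A \emph{mean} is a mapping $\bM$ with $s\bM=1$. The axioms are as follows.
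\begin{enumerate}
\item[C1] \emph{Reflexivity:} $\bM(\bx,\dots,\bx)=\bx$ for all $\bx\in\BS$.
\item[C2] \emph{Marginal stability:} for each $k$, $M^k$ is a function of $X^k$ alone.
\item[C3] \emph{Continuity} in each of the $n$ arguments.
\end{enumerate}
The weighted arithmetic means, and the affine mappings with common weights, form the sets
$$\cW=\Big\{\sum_i\lambda_i\bx_i:\ \sum_i\lambda_i=1\Big\},\qquad
\cA=\Big\{\bbeta+\sum_i\lambda_i\bx_i:\ \bbeta\in\BR^p,\ \lambda_i\in\BR\Big\}.$$

\begin{theo}[Allard and Marchant]
\label{th:AM}
Let $n\ge2$. A mean satisfies C1--C3 if and only if it belongs to $\cW$. A mean with values in $\BS$ satisfies C1--C2 if and only if it belongs to $\cW$ and has nonnegative weights.
\end{theo}

\subsection{Approximate axioms}

Let now $\bX$ be random with law $P$, and let all mappings be measurable and square integrable. We write $\|\bF\|^2=\E|\bF|^2$, where $|\cdot|$ is the Euclidean norm, and $d$ for the associated distance. For a vector, $\Var\bF=\|\bF-\E\bF\|^2$ is the sum of the variances of its parts. In particular $\Var\bx_i\le1$.

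The \emph{marginal instability} $\Delta(\bM)$ is defined by
\begin{equation}
\Delta(\bM)^2=\sum_{k=1}^p\E\Var(M^k\mid X^k).
\end{equation}
The $k$th term is half the mean square change in $M^k$ when the $k$th column is kept and the other columns are drawn again from their conditional law. Equivalently, $\Delta(\bM)=d(\bM,\cF)$, where $\cF$ is the closed space of mappings $\bF$ such that each $F^k$ is a function of $X^k$. Since $\cW\subset\cA\subset\cF$,
\begin{equation}
\label{eq:trivial}
\Delta(\bM)\le d(\bM,\cA)\le d(\bM,\cW).
\end{equation}

Our aim is to reverse these inequalities. Let $K(P)$ be the smallest $K\ge1$ such that
\begin{equation}
\label{eq:K}
d(\bM,\cA)^2\le pK\,\Delta(\bM)^2\quad\hbox{for every mean }\bM,
\end{equation}
with $K(P)=\infty$ if there is none. The definition includes the case $n=1$, where $P$ is a law on the simplex. Passing from $\cA$ to $\cW$ requires a quantitative form of C1, which is given in Sect.~\ref{sec:geo}.

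\section{A quantitative characterization of the mean for compositional data}
\label{sec:indep}

Some notation is needed for the Dirichlet law with positive parameters $\alpha_1,\dots,\alpha_p$. Put $\alpha_0=\sum_k\alpha_k$ and $(a)_j=a(a+1)\cdots(a+j-1)$. For a finite list $m=(m_1,m_2,\dots)$ of nonnegative integers, let $\bB_m$ be the $p\times p$ matrix with zero diagonal and with off-diagonal entries $r_kr_l$, where
$$r_k=\prod_i\left(\frac{(\alpha_k)_{m_i}}{(\alpha_0-\alpha_k)_{m_i}}\right)^{1/2}.$$
The smallest eigenvalue of a symmetric matrix is denoted by $e_{\min}$.

\begin{theo}[Independent data]
\label{th:indep}
Let $n\ge2$.
\begin{enumerate}
\item[A)] Let $P=\mu_1\otimes\dots\otimes\mu_n$, with $\Var x_i^k\ge\tau>0$ for all $i,k$. Then
\begin{equation}
\label{eq:tensor}
\max_iK(\mu_i)\ \le\ K(P)=\max_{i<j}K(\mu_i\otimes\mu_j)\ \le\ \frac{p}{\tau^2}\max_iK(\mu_i)^2.
\end{equation}
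In particular, for a common law $\mu$ with no constant part, $K(\mu^{\otimes n})$ is the same for all $n\ge2$, and it is finite if and only if $K(\mu)$ is finite.

\item[B)] For every Dirichlet law $\mu$,
\begin{equation}
\label{eq:dir}
\frac1{K(\mu^{\otimes n})}=\min\big\{e_{\min}(\bI+\bB_{(1,1)}),\ e_{\min}(\bI+\bB_{(2)}),\ e_{\min}(\bI-\bB_{(3)})\big\}>0.
\end{equation}
If all parameters are equal to $a$, this number is
$$1-\frac{(a+1)(a+2)}{\{(p-1)a+1\}\{(p-1)a+2\}}.$$

\item[C)] $K(\mu)$ is also finite in the following two cases:
\begin{enumerate}
\item[(i)] for some integer $N\ge1$, the support of $\mu$ is the grid of all compositions whose parts are multiples of $1/N$;
\item[(ii)] $\mu$ is carried by a connected Lipschitz domain $\Omega\subset\BS$ of dimension $p-1$, on which its density lies between two positive constants.
\end{enumerate}
On the other hand, there is a nondegenerate logistic normal law on $\mathbb S^2$ with $K(\mu)=\infty$.
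\end{enumerate}
\end{theo}

The proof is given in Appendix A. For independent uniform data on the ternary diagram, the theorem states that
$$\Delta(\bM)\le d(\bM,\cA)\le\sqrt6\,\Delta(\bM)$$
for every mean and every $n\ge2$, and that $\sqrt6$ cannot be lowered for any such $n$. Case (i) covers counts, rounded percentages and categorical data. Case (ii) shows that the data need not fill the simplex: they may occupy a small or curved region. The logistic normal example shows that a smooth positive density is not enough. The restriction $p\ge3$ is essential, since with two parts every mean has $\Delta(\bM)=0$.

\medskip

Let us check that the nontrivial implications of Theorem~\ref{th:AM} follow. Suppose that $\bM$ satisfies C1 and C2. Under independent uniform sampling from a grid, $\Delta(\bM)=0$, so that $\bM$ agrees on the grid with an element of $\cA$. Applying C1 at the vertices gives $\bbeta=0$ and $\sum_i\lambda_i=1$. The weights are determined by the samples made of vertices, so they do not depend on $N$. Thus $\bM=\sum_i\lambda_i\bx_i$ for all rational data. Under C3 this extends to all data, one argument at a time.

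Suppose instead that $\bM$ has values in $\BS$. Write $M^k=f_k(X^k)$, where $f_k(0)=0$ by C1. Compare the samples whose columns $k,l,j$ are $(u,v,\Un-u-v)$ and $(u+v,0,\Un-u-v)$. This gives $f_k(u+v)=f_k(u)+f_l(v)\ge f_k(u)$. Monotonicity then extends the formula from rational data to all data, and shows that $\lambda_i\ge0$.

\section{Geostatistical compositional data}
\label{sec:geo}

\subsection{Characterization of the mean under spatial dependence}

We consider hierarchical models, in which spatial dependence is carried by a latent field with values $W=(W_1,\dots,W_n)$ at the sampling sites. All latent variables take values in standard Borel spaces. Three conditions are imposed, with constants $K_0$, $\tau>0$ and $\kappa\ge1$.
\begin{enumerate}
\item[G1] \emph{Local laws:} given $W$, the $\bx_i$ are independent with laws $Q_i(\cdot\mid W_i)$, and $K(Q_i(\cdot\mid w))\le K_0<\infty$ for all $i,w$.
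\item[G2] \emph{Overlap:} there are a law $\nu$ on $\BS$ and a number $\eta>0$ such that $Q_i(\cdot\mid w)\ge\eta\nu$ for all $i,w$, and $\eta\Var_\nu x^k\ge\tau$ for all $k$.
\item[G3] \emph{Limited dependence:} there is a variable $Y$, given which $W_1,\dots,W_n$ are independent, such that $\Var f(W)\le\kappa\E\Var(f(W)\mid Y)$ for all square integrable $f$.
\end{enumerate}

Conditions G1 and G2 hold for Dirichlet laws whose parameters stay in a compact subset of $(0,\infty)^p$. Indeed, \eqref{eq:dir} is continuous in the parameters, and the densities have a common positive lower bound on an interior ball. They also hold for laws on a fixed grid or a fixed Lipschitz domain whose densities lie between two fixed positive constants.

Condition G3 holds for every nondegenerate Gaussian field, scalar or multivariate, with $\kappa$ \emph{the condition number of the covariance matrix of $W$}. This is checked in Appendix B. Consider, for instance, a Gaussian field on $\BR^q$ with a nondegenerate nugget effect, and with covariances that are $O((1+|h|)^{-q-\epsilon})$ at lag $h$ for some $\epsilon>0$. If the sites have a fixed minimum spacing, the absolute row sums of the covariance matrix are bounded. A single $\kappa$ then serves for all such designs, of any size. Nothing is assumed about the form of the cross-covariances.

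\medskip

It remains to quantify reflexivity. For continuous data, C1 concerns a set of probability zero, so it cannot be used as it stands. It can, however, be read as unbiasedness under every law concentrated at a point $(\bx,\dots,\bx)$. We use instead the bias under two laws only.

Suppose that $\E\bx_i=\bm$ at all sites. A \emph{neighboring law} is a law $P'$ under which all $\bx_i$ have a common expectation $\bm'$, and such that
\begin{equation}
\label{eq:neigh}
\Var_P(dP'/dP)\le1,\qquad|\bm'-\bm|\ge\tau/\sqrt n.
\end{equation}
With $\E'$ denoting expectation under $P'$, put
$$b(\bM)=\max\{|\E\bM-\bm|,\ |\E'\bM-\bm'|\}.$$

\begin{theo}[Spatially dependent data]
\label{th:geo}
Assume G1--G3 and $n\ge2$. Put $C_0=9pK_0\tau^{-5/2}$ and $C_1=3C_0\kappa^{3/2}/\tau$.
\begin{enumerate}
\item[A)] Every mean satisfies
\begin{equation}
\label{eq:main}
\Delta(\bM)\le d(\bM,\cA)\le C_0\,\kappa\,\Delta(\bM).
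\end{equation}
\item[B)] If the $\bx_i$ have a common expectation, neighboring laws exist. For any one of them, every mean satisfies
\begin{equation}
\label{eq:mainW}
\tfrac13\{\Delta(\bM)+b(\bM)\}\le d(\bM,\cW)\le C_1\{\Delta(\bM)+b(\bM)\}.
\end{equation}
\item[C)] The order $\kappa$ in \eqref{eq:main} is optimal. For each $p$ there are $c>0$ and a sequence of Dirichlet models with Gaussian latent fields, with $K_0$ and $\tau$ fixed and $\kappa\to\infty$, each of which admits a mean with $d(\bM,\cA)\ge c\,\kappa\,\Delta(\bM)>0$.
\end{enumerate}
\end{theo}

The proof is in Appendix B. Given $Y$, Theorem~\ref{th:indep} provides an affine approximation whose coefficients are random. Condition G3 is then applied twice, first to make the weights deterministic and then to do the same for the constant term. Part C shows that both applications have a real cost, and that no bound uniform in $n$ holds under G1 and G2 alone. Independent data with a common law $\mu$, with no constant part and $K(\mu)<\infty$, are included by taking $W$ constant, $\nu=\mu$ and $\kappa=1$.

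\subsection{Consequences for kriging of the mean}

In the setting of part B, let $\bM_*$ be the element of $\cW$ with the smallest error $\sigma_*=\|\bM_*-\bm\|$. It is the kriging of the mean with common weights, computed from the scalar covariances $\tr\Cov(\bx_i,\bx_j)$. Conditioning on $W$ gives $\sigma_*^2\ge p\tau/n$, and \eqref{eq:ext} below gives $\sigma_*^2\le\kappa/n$. Theorem~\ref{th:AM} makes $\bM_*$ optimal among the means that satisfy the axioms exactly. It can now be compared with all means.

\begin{theo}
\label{th:krig}
Under the assumptions of Theorem~\ref{th:geo}B, let $\bM$ be a mean and let $0<\delta\le1$.
\begin{enumerate}
\item If $\|\bM-\bm\|\le(1-\delta)\sigma_*$, then $\Delta(\bM)+b(\bM)\ge\delta\sigma_*/C_1$.
\item If $\|\bM-\bm\|\le(1+\delta)\sigma_*$ and $\Delta(\bM)+b(\bM)\le\delta\sigma_*/C_1$, then $\|\bM-\bM_*\|\le4\sqrt\delta\,\sigma_*$.
\end{enumerate}
\end{theo}

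\noindent{\bf Proof.} Let $\bL$ be the element of $\cW$ nearest to $\bM$. Under the first hypothesis,
$$\|\bM-\bL\|\ge\|\bL-\bm\|-\|\bM-\bm\|\ge\delta\sigma_*,$$
and \eqref{eq:mainW} gives the claim. Under the second, $\|\bM-\bL\|\le\delta\sigma_*$. Since $\bM_*$ is the orthogonal projection of $\bm$ on the affine space $\cW$,
$$\|\bL-\bM_*\|^2=\|\bL-\bm\|^2-\sigma_*^2\le\{(1+2\delta)^2-1\}\sigma_*^2\le8\delta\sigma_*^2.$$
Finally, $\delta+\sqrt{8\delta}\le4\sqrt\delta$. \epr

Co-kriging uses matrix weights that add up to the identity, so it has $b=0$. Whatever it gains over $\bM_*$ is therefore matched by a proportional marginal instability.

\subsection{Means with values in the simplex}
\label{sec:simplex}

One conclusion of Theorem~\ref{th:AM}, the nonnegativity of the weights, has no approximate version that is uniform in $n$. Take independent uniform data, put $\bL=(1+1/p)\bar\bx-\bx_1/p$, and let $\bM$ be the Euclidean projection of $\bL$ on $\BS$. This mean is continuous, reflexive and simplex-valued. When $\bar\bx$ is the center of the simplex, every part of $\bL$ is at least $1/p^2$. By Hoeffding's inequality, $\|\bM-\bL\|$ is therefore exponentially small in $n$, and so are $\Delta(\bM)$ and $b(\bM)$. Yet the weight of $\bx_1$ in $\bL$ tends to $-1/p$. The distance from $\bM$ to the elements of $\cW$ with nonnegative weights is thus at least $(\Var\bx_1)^{1/2}/p-o(1)$.

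\section{Discussion}
\label{sec:disc}

The characterization of Allard and Marchant has been extended in three ways.
\begin{itemize}
\item The exact axioms are replaced by two numbers, an instability and a bias. Their sum gives the distance to the weighted arithmetic means, up to constants free of the sample size.
\item For independent data, the existence of a uniform constant is decided by one observation, and its best value by two.
\item Under spatial dependence the constant in \eqref{eq:main} is controlled by the condition number of the latent covariance, at the optimal rate.
\end{itemize}
In these models, the choice between marginal stability and estimators more accurate than $\bM_*$ cannot be avoided by relaxing the axiom slightly, however large the sample.

Some questions remain open. Conditions G1--G3 are sufficient, and we do not claim that they are necessary. They do not cover general fields with Gaussian log-ratios, for which Theorem~\ref{th:indep}C shows that some restriction is needed even without spatial dependence. The powers of $\tau$, and the power of $\kappa$ in $C_1$, have not been optimized.

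\subsection*{Appendix A: Proof of Theorem \ref{th:indep}}

\paragraph{An equivalent inequality.}
We first show that, for any law $P$ and any finite $K\ge1$, inequality \eqref{eq:K} is equivalent to
\begin{equation}
\label{eq:dual}
d(\bF,\cA)^2\le K\Var(s\bF)\quad\hbox{for all }\bF\in\cF.
\end{equation}
This is a spectral gap for the additive principal components of the columns, in the sense of \citet{DBS}. Note that $s\bA$ is constant for $\bA\in\cA$. For $\bF\in\cF$ orthogonal to $\cA$, and hence centered, put $\bF^\circ=\bF-(s\bF/p)\Un$. Then $s\bF^\circ=0$, $\bF^\circ\perp\cA$, and
$$\|\bF^\circ\|^2=\langle\bF^\circ,\bF\rangle=\|\bF\|^2-\Var(s\bF)/p.$$

Assume \eqref{eq:dual}. Let $\bR$ be the residual of a mean $\bM$ after projection on $\cA$. The sum $s\bR$ is constant and centered, hence zero. The projection $\bF$ of $\bR$ on $\cF$ is orthogonal to $\cA$, and
$$\|\bF\|^2=\langle\bF,\bR\rangle=\langle\bF^\circ,\bR\rangle\le\Big(1-\frac1{pK}\Big)^{1/2}\|\bF\|\,\|\bR\|.$$
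Hence $\Delta(\bM)^2=\|\bR\|^2-\|\bF\|^2\ge\|\bR\|^2/(pK)$, which is \eqref{eq:K}.

Conversely, assume \eqref{eq:K}. It suffices to prove \eqref{eq:dual} for $\bF\perp\cA$ with $\|\bF\|=1$. Put $t=\Var(s\bF)/p\in[0,1]$. The case $t=1$ is clear. Otherwise, the mean $\bM=\Un/p+\bF^\circ$ has $d(\bM,\cA)^2=1-t>0$ and
$$\Delta(\bM)^2\le\|\bF^\circ-(1-t)\bF\|^2=t(1-t).$$
Thus $1\le pKt$, as required.

From now on we work with \eqref{eq:dual}. Both $d(\bF,\cA)^2$ and $\Var(s\bF)$ are infima of integrals of squares, over classes that do not depend on $P$. Multiplying $P$ by a density with values in $[c_1,c_2]$, where $c_1>0$, therefore multiplies $K(P)$ by at most $c_2/c_1$.

\paragraph{Part A.}
Let $H_{ik}$ be the space of centered square integrable functions of $x_i^k$, and let $\bv_i=\bx_i-\E\bx_i$. We use Hoeffding's orthogonal decomposition \citep{ES}. For $\bF\in\cF$ it reads $\bF=\sum_S\bF_S$, where $S$ runs over the sets of sites and $F_S^k\in\bigotimes_{i\in S}H_{ik}$. By independence, $F_S^k\perp F_{S'}^l$ for all $k,l$ whenever $S\ne S'$. Hence
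\begin{align*}
\Var(s\bF)&=\sum_{S\ne\emptyset}\|s\bF_S\|^2,\\
d(\bF,\cA)^2&=\sum_id(\bF_{\{i\}},\BR\bv_i)^2+\sum_{|S|\ge2}\|\bF_S\|^2.
\end{align*}
Let $K_S$ be the smallest constant, at least $1$, for which \eqref{eq:dual} holds on the mappings with $\bF=\bF_S$. It depends only on $(\mu_i)_{i\in S}$. We have $K_{\{i\}}=K(\mu_i)$ and $K(P)=\max_{S\ne\emptyset}K_S$.

Suppose that $S$ contains two distinct sites $i,j$. Fix the data at the other sites, apply the inequality for $\{i,j\}$, and integrate. This gives $K_S\le K_{\{i,j\}}$. The first inequality and the equality in \eqref{eq:tensor} follow.

It remains to bound $K_{\{1,2\}}$ when $K(\mu_1)$ and $K(\mu_2)$ are finite. Put $\cH_i=\bigoplus_kH_{ik}$, and let $s_i:\cH_i\to L^2(\mu_i)$ be the sum of the parts. Fix $k$. For $l\ne k$, define $T_{il}:\cH_i\to H_{ik}$ by
$$T_{il}\,\mathbf f=f^k-\frac{\langle f^l,v_i^l\rangle}{\|v_i^l\|^2}\,v_i^k.$$
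This operator vanishes on $\bv_i$, and its squared norm is at most $1+\|v_i^k\|^2/\|v_i^l\|^2\le1/\tau$. Therefore
$$\|T_{il}\mathbf f\|^2\le\tau^{-1}d(\mathbf f,\BR\bv_i)^2\le\tau^{-1}K(\mu_i)\|s_i\mathbf f\|^2,$$
that is, $T_{il}^*T_{il}\le\tau^{-1}K(\mu_i)\,s_i^*s_i$.

Regard $\bF=\bF_{\{1,2\}}$ as the element of $\cH_1\otimes\cH_2$ whose block in $H_{1r}\otimes H_{2r}$ is $F^r$ and whose other blocks are zero. Then $(s_1\otimes s_2)\bF=s\bF$. Since $p\ge3$, we may choose $l,j$ with $k,l,j$ distinct. The operator $T_{1l}$ vanishes on $H_{1r}$ unless $r\in\{k,l\}$, and $T_{2j}$ vanishes on $H_{2r}$ unless $r\in\{k,j\}$. Both act as the identity for $r=k$. Consequently
$$(T_{1l}\otimes T_{2j})\bF=F^k.$$
Tensor products preserve the order between positive operators, so
$$\|F^k\|^2\le\tau^{-2}K(\mu_1)K(\mu_2)\|s\bF\|^2.$$
Summing over $k$ completes the proof of \eqref{eq:tensor}.

\paragraph{Part B.}
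We diagonalize with Jacobi polynomials, as is done for a single configuration in the study of Kac-type models \citep{CCL,Caputo,Sasada}. Let $\phi_{k,j}$, $j\ge0$, be the orthonormal polynomials of $x^k$, with leading coefficients $c_{k,j}>0$. They form a basis of the square integrable functions of $x^k$. For $l\ne k$,
$$\E\{(x^l)^j\mid x^k\}=\frac{(\alpha_l)_j}{(\alpha_0-\alpha_k)_j}(1-x^k)^j.$$
Hence $\phi_{l,j}\perp\phi_{k,j'}$ for $j'>j$ and, exchanging $k$ and $l$, for all $j'\ne j$. Moreover
$$\langle\phi_{k,j},\phi_{l,j}\rangle=(-1)^j\frac{c_{l,j}}{c_{k,j}}\frac{(\alpha_l)_j}{(\alpha_0-\alpha_k)_j}.$$
Multiplying this identity by the one with $k$ and $l$ exchanged, we obtain
$$\langle\phi_{k,j},\phi_{l,j}\rangle=(-1)^j\prod_{h=0}^{j-1}g_{kl}(h),\qquad
g_{kl}(h)=\left(\frac{\alpha_l+h}{\alpha_0-\alpha_k+h}\cdot\frac{\alpha_k+h}{\alpha_0-\alpha_l+h}\right)^{1/2}.$$
Since $\alpha_k+\alpha_l<\alpha_0$, the numbers $g_{kl}(h)$ lie in $(0,1)$ and increase with $h$.

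Expand $F^k=\sum_ma_m^k\prod_i\phi_{k,m_i}(x_i^k)$, and put $a_m=(a_m^k)_k$ and $|m|=\sum_im_i$. Let $z\in\BR^p$ be the vector of standard deviations of the parts. Then
\begin{align*}
\Var(s\bF)&=\sum_{|m|\ge1}a_m^\top\{\bI+(-1)^{|m|}\bB_m\}a_m,\\
d(\bF,\cA)^2&=\sum_{|m|=1}\min_\lambda|a_m-\lambda z|^2+\sum_{|m|\ge2}|a_m|^2.
\end{align*}
Because the parts have constant sum, $(\bI-\bB_{(1)})z=0$. Also $\bI-\bB_{(1)}\ge\bI-rr^\top$, with $r=(r_k)_k$, so the other eigenvalues of this matrix are at least $1$. The terms with $|m|=1$ thus satisfy \eqref{eq:dual} with constant $1$.

Since $z$ is positive, the Perron--Frobenius theorem shows that $\bB_{(1)}$ has spectral radius $1$. For $|m|\ge2$, all off-diagonal entries of $\bB_m$ are strictly smaller than those of $\bB_{(1)}$, so its spectral radius is less than $1$. This proves the positivity in \eqref{eq:dir}.

For $|m|\ge3$, the $(k,l)$ entry of $\bB_m$ is at most $g_{kl}(0)g_{kl}(1)g_{kl}(2)$, which is that of $\bB_{(3)}$. Comparing spectral radii gives $e_{\min}(\bI\pm\bB_m)\ge e_{\min}(\bI-\bB_{(3)})$. The smallest eigenvalue over $|m|\ge2$ is therefore attained at $(1,1)$, $(2)$ or $(3)$. It is at most $1$, because the matrices have unit diagonal. This proves \eqref{eq:dir}.

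If all parameters equal $a$, then $\bB_m=t_m(\Un\Un^\top-\bI)$ for a scalar $t_m$, and the three eigenvalues are $1-t_{(1,1)}$, $1-t_{(2)}$ and $1-(p-1)t_{(3)}$. We have $t_{(1,1)}\le t_{(2)}$ and
$$\frac{(p-1)t_{(3)}}{t_{(2)}}=\frac{(p-1)(a+2)}{(p-1)a+2}>1.$$
The third eigenvalue is thus the smallest, and it has the stated value.

\paragraph{Part C, grids.}
The space $\cF$ has finite dimension, so it suffices to show that $\bF\in\cA$ when $s\bF$ is constant. Write $F^k=f_k(Nx^k)$. For distinct $k,l,j$ and $0\le a<N$, compare the compositions whose counts in these three parts are $(a+1,0,N-a-1)$ and $(a,1,N-a-1)$. This gives $f_k(a+1)-f_k(a)=f_l(1)-f_l(0)$. All increments of all the $f_k$ are thus equal, and $\bF\in\cA$.

\paragraph{Part C, Lipschitz domains.}
By the remark on changes of density, we may take $\mu$ uniform on $\Omega$. Write $\|\cdot\|_j$ for the norm of the Sobolev space $H^j(\Omega)$, and $C$ for constants that depend on $\Omega$ only. Ne\v cas's inequality \citep[see][]{AG} states that, on a bounded Lipschitz domain and for every integer $j$,
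$$\|u\|_j\le C(\|u\|_{j-1}+\|\nabla u\|_{j-1}),\qquad u\in H^j(\Omega).$$
Apply it to $u$ with $j=0$ and to $\nabla u$ with $j=-1$. Since $\|\nabla u\|_{-2}\le C\|u\|_{-1}$, this gives $\|u\|_0\le C(\|u\|_{-1}+\|\nabla^2u\|_{-2})$.

Let $\bF\in\cF$, and let $D_{kl}$ be the distributional derivative in the direction that increases part $k$ and decreases part $l$ at unit rate. The derivative of $F^r$ vanishes in every tangent direction whose $r$th coordinate is zero. For distinct $k,l,j$, it follows that $D_{kl}D_{kj}F^r=0$ for $r\ne k$. For tangent directions $y$ and $y'$ we then have
$$D_yD_{y'}F^k=y^k{y'}^kD_{kl}D_{kj}F^k=y^k{y'}^kD_{kl}D_{kj}(s\bF).$$
Thus $\|\nabla^2\bF\|_{-2}\le C\Var(s\bF)^{1/2}$, and
\begin{equation}
\label{eq:compact}
\|\bF\|_0\le C\{\|\bF\|_{-1}+\Var(s\bF)^{1/2}\}.
\end{equation}
If $K(\mu)=\infty$, there is a sequence of unit vectors of $\cF$, orthogonal to $\cA$, along which $\Var(s\bF)\to0$. The embedding of $L^2$ in $H^{-1}$ is compact, so \eqref{eq:compact}, applied to differences, yields a subsequence that converges in $L^2$. Its limit $\bF\in\cF$ has norm $1$, is orthogonal to $\cA$, and has constant sum. Its second derivatives vanish and $\Omega$ is connected, so $F^k=\beta^k+\lambda^kx^k$. As $s\bF$ is constant on $\Omega$, the $\lambda^k$ are equal. Hence $\bF\in\cA$, a contradiction.

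\paragraph{Part C, a logistic normal law.}
Let $U$ and $\xi$ be independent standard Gaussian variables, let $Z=(\xi-U)/2$, and let $\bx$ be proportional to $(e^U,1,e^Z)$. The event $E_1=\{e^U>e^t(1+e^Z)\}$ depends only on $x^1$, and the event $E_2=\{e^U+e^Z>e^t\}$ only on $x^2$. For $t>0$,
\begin{align*}
\{U>t+e^{-t/4},\ \xi<t/2\}&\subset E_1\subset E_2\\
&\subset\{Z>0.9t\}\cup\{U>t+\ln(1-e^{-t/10})\}.
\end{align*}
Put $\pi_t=P(U>t)$ and let $t\to\infty$. Since $\Var Z=1/2$, we have $P(Z>0.9t)\le e^{-0.81t^2}=o(\pi_t)$. Hence $P(E_1)\sim P(E_2)\sim\pi_t$. The mapping $\bF=(1_{E_1},-1_{E_2},0)$ lies in $\cF$, with $\|\bF\|^2\sim2\pi_t$ and $\Var(s\bF)=o(\pi_t)$. Its projection on $\cA$, a fixed finite-dimensional space of bounded mappings, has norm $O(\pi_t)$. Thus $d(\bF,\cA)^2\sim2\pi_t$, and \eqref{eq:dual} fails for every $K$. \epr

\subsection*{Appendix B: Proof of Theorem \ref{th:geo}}

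Condition G3 is a form of the approximate conservation of variance used by \citet{CE}. The idea of gluing conditional approximations together also appears, for Boolean functions, in the agreement arguments of \citet{AF}.

\paragraph{Preliminaries on G3.}
Let $W$ be Gaussian, with covariance matrix $\pmb\Sigma$ whose eigenvalues lie in $[a,\kappa a]$, $a>0$. Write $W=Y+\sqrt a\,\xi$, where $\xi$ is standard Gaussian and $Y$ is an independent Gaussian vector with covariance $\pmb\Sigma-a\bI$. Given $Y$, the $W_i$ are independent. In an orthonormal eigenbasis of $\pmb\Sigma$, the coordinates of $W$ and $Y$ form independent pairs, with squared correlations at most $1-1/\kappa$. By Mehler's formula, conditioning on $Y$ maps the nonconstant products of normalized Hermite polynomials in these coordinates of $W$ to orthogonal centered functions of squared norm at most $1-1/\kappa$. Hence $\Var\E(f\mid Y)\le(1-1/\kappa)\Var f$, which is G3.

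In general, G3 concerns only the joint law of $(Y,W)$. We may thus take $Y$ and $\bX$ independent given $W$. For a square integrable function $g$ of $\bX$, put $f=\E(g\mid W)$. Then
\begin{align*}
\Var g&=\E\Var(g\mid W)+\Var f,\\
\E\Var(g\mid Y)&=\E\Var(g\mid W)+\E\Var(f\mid Y).
\end{align*}
Since $\kappa\ge1$, it follows that
\begin{equation}
\label{eq:ext}
\Var g\le\kappa\E\Var(g\mid Y).
\end{equation}
Given $Y$, the $\bx_i$ are independent, and their laws are mixtures of the laws $Q_i(\cdot\mid w)$. In particular \eqref{eq:ext} gives $\Var\bar\bx\le\kappa/n$.

\paragraph{Part A, first step: mixtures.}
Fix a site, write $Q_w=Q_i(\cdot\mid w)$, and let $\mu=\int Q_w\,d\pi(w)$ be a mixture. Since $\mu\ge\eta\nu$, each part has variance at least $\tau$ under $\mu$. We claim that
\begin{equation}
\label{eq:mix}
K(\mu)\le4K_0/\tau.
\end{equation}

Any element of $\cA$ for a single site can be written $\bG=\bbeta+\lambda(\bx-\E_\nu\bx)$, and then $\|\bG\|_\nu^2\ge|\bbeta|^2+3\lambda^2\tau/\eta$. The simplex has diameter $\sqrt2$, and $\tau/\eta\le1/4$. Therefore
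\begin{equation}
\label{eq:sup}
\sup_{\BS}|\bG|^2\le3(|\bbeta|^2+\lambda^2)\le(\eta/\tau)\|\bG\|_\nu^2.
\end{equation}
Let $\bF\in\cF$ be square integrable under $\mu$. It is then square integrable under $\nu$ and under $\pi$-almost every $Q_w$. Let $\bA$ and $\bA_w$ be its projections on $\cA$ in $L^2(\nu)$ and in $L^2(Q_w)$, and put $e_w=\|\bF-\bA_w\|_{Q_w}$. Since $\bA-\bA_w$ is the projection of $\bF-\bA_w$ in $L^2(\nu)$,
$$\eta\|\bA-\bA_w\|_\nu^2\le\eta\|\bF-\bA_w\|_\nu^2\le e_w^2.$$
By \eqref{eq:sup} and G1,
$$\|\bF-\bA\|_{Q_w}^2\le(1+\tau^{-1/2})^2e_w^2\le(4K_0/\tau)\Var_{Q_w}(s\bF).$$
Integrating in $w$, and using $\int\Var_{Q_w}(s\bF)\,d\pi(w)\le\Var_\mu(s\bF)$, proves \eqref{eq:mix}.

By Theorem~\ref{th:indep}A, the law of $\bX$ given $Y$ therefore satisfies \eqref{eq:dual} with the constant $K_1=16pK_0^2/\tau^4$.

\paragraph{Part A, second step: the weights.}
Let $\bF\in\cF$ and put $\varepsilon^2=K_1\Var(s\bF)$. For $T=Y$ or $T=W$, the projection of $\bF$ on $\cA$ under the conditional law given $T$ is
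$$\bA_T=\E(\bF\mid T)+\sum_i\lambda_i^T\{\bx_i-\E(\bx_i\mid T)\},\qquad
\lambda_i^T=\frac{\tr\Cov(\bF,\bx_i\mid T)}{\Var(\bx_i\mid T)}.$$
The denominators lie in $[\tau,1]$, so these coefficients are square integrable. By the first step,
$$\|\bF-\bA_Y\|^2\le K_1\E\Var(s\bF\mid Y)\le\varepsilon^2.$$

The law of $\bX$ given $(Y,W)$ is its law given $W$. Under this law, $\bA_W-\bA_Y$ belongs to $\cA$ and $\bF-\bA_W$ is orthogonal to $\cA$. Hence $\|\bA_W-\bA_Y\|\le\|\bF-\bA_Y\|\le\varepsilon$. Under the same law the $\bx_i$ are independent, with variances at least $\tau$. It follows that
\begin{equation}
\label{eq:agree}
\sum_i\E(\lambda_i^W-\lambda_i^Y)^2\le\varepsilon^2/\tau.
\end{equation}
Put $\lambda_i=\E\lambda_i^W$. Since $\lambda_i^Y$ is a function of $Y$, G3 and \eqref{eq:agree} give
$$\sum_i\E(\lambda_i^W-\lambda_i)^2\le\kappa\sum_i\E\Var(\lambda_i^W\mid Y)\le\kappa\varepsilon^2/\tau.$$
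Together with \eqref{eq:agree}, this yields $\sum_i\E(\lambda_i^Y-\lambda_i)^2\le4\kappa\varepsilon^2/\tau$.

\paragraph{Part A, third step: the constant term.}
Let $\bG=\bF-\sum_i\lambda_i\bx_i$, which is a function of $\bX$ alone. Orthogonality and independence given $Y$ show that
$$\E\Var(\bG\mid Y)=\|\bF-\bA_Y\|^2+\sum_i\E\{(\lambda_i^Y-\lambda_i)^2\Var(\bx_i\mid Y)\}\le5\kappa\varepsilon^2/\tau.$$
Applying \eqref{eq:ext} to each part of $\bG$, we conclude that
$$d(\bF,\cA)^2\le\Var\bG\le5\kappa^2\varepsilon^2/\tau=80pK_0^2\tau^{-5}\kappa^2\Var(s\bF).$$
The equivalence of \eqref{eq:dual} and \eqref{eq:K} gives the upper bound in \eqref{eq:main}. The lower bound is \eqref{eq:trivial}.

\paragraph{Part B.}
To construct a neighboring law, put $h(\bx)=x^1-\E_\nu x^1$. Keep the law of $W$, and replace each $Q=Q_i(\cdot\mid w)$ by $Q'=Q+\eta n^{-1/2}h\,\nu$. This is a probability law, by G2 and $|h|\le1$. The expectation of every $\bx_i$ moves by the same vector, whose first part is $\eta n^{-1/2}\Var_\nu x^1\ge\tau/\sqrt n$. Since $d\nu/dQ\le1/\eta$,
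$$\Var_Q(dQ'/dQ)\le(\eta/n)\Var_\nu x^1\le1/(4n).$$
The likelihood ratio of $(W,\bX)$ thus has second moment at most $(1+1/(4n))^n<2$. By Jensen's inequality the same holds for $\bX$, and \eqref{eq:neigh} is satisfied.

Now let $P'$ be any neighboring law. Every $\bL\in\cW$ is unbiased under $P$ and under $P'$, so the Cauchy--Schwarz inequality gives $b(\bM)\le\sqrt2\,\|\bM-\bL\|$. With \eqref{eq:trivial}, this proves the lower bound in \eqref{eq:mainW}.

For the upper bound, let $\bA=\E\bM+\sum_i\lambda_i(\bx_i-\bm)$ be the projection of $\bM$ on $\cA$. Put $D=\|\bM-\bA\|$, $b=b(\bM)$ and $\theta=1-\sum_i\lambda_i$. As $\bM-\bA$ is centered under $P$, \eqref{eq:neigh} gives $|\E'(\bM-\bA)|\le D$. From the identity
$$\theta(\bm'-\bm)=\E'(\bM-\bA)-(\E'\bM-\bm')+(\E\bM-\bm)$$
we get $|\theta|\le(D+2b)\sqrt n/\tau$. The mean $\bL=\sum_i(\lambda_i+\theta/n)\bx_i$ belongs to $\cW$, and $\bA-\bL=\E\bM-\bm-\theta(\bar\bx-\bm)$. Hence
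$$\|\bM-\bL\|\le D+b+|\theta|\sqrt{\kappa/n}\le3\sqrt\kappa\,(D+b)/\tau.$$
Part A and $C_0\kappa\ge1$ complete the proof of \eqref{eq:mainW}.

\paragraph{Part C.}
Let $W_i=U+\xi_i$, where $U,\xi_1,\dots,\xi_n$ are independent standard Gaussian variables. The condition number is $\kappa=n+1$. Let $Q_i(\cdot\mid w)$ be the Dirichlet law with parameters $(a(w),\dots,a(w),1)$, where $a=1+\Phi$ and $\Phi$ is the standard Gaussian distribution function. Then G1 and G2 hold with constants that depend only on $p$. Given $U$, the data are independent and identically distributed. Their first $p-1$ parts have a common conditional expectation $\gamma(U)$, where $\gamma$ is strictly increasing.

Define $\bF\in\cF$ by
$$F^k=(\bar x^k)^2\quad(k<p),\qquad F^p=-\frac{(1-\bar x^p)^2}{p-1}.$$
Since $1-\bar x^p=\sum_{k<p}\bar x^k$,
$$0\le s\bF=\min_t\sum_{k<p}(\bar x^k-t)^2\le\sum_{k<p}\{\bar x^k-\gamma(U)\}^2.$$
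An average of $n$ independent variables in $[0,1]$ has fourth central moment at most $3/n^2$. Hence $\Var(s\bF)\le3p^2/n^2$.

On the other hand, the data are exchangeable and $F^1$ is symmetric. Averaging an affine approximation of $F^1$ over the permutations of the sites does not increase its error. Therefore
$$d(\bF,\cA)^2\ge\min_{\beta,\lambda}\E\{(\bar x^1)^2-\beta-\lambda\bar x^1\}^2.$$
As $n\to\infty$, the moments of $\bar x^1$ converge to those of $\gamma(U)$, which has positive variance. The right-hand side thus tends to the residual variance in the linear regression of $\gamma(U)^2$ on $\gamma(U)$. This limit is positive, because $\gamma(U)$ has no atoms.

It follows that $K(P)\ge c'\kappa^2$ for some $c'>0$ and all large $n$. By the definition of $K(P)$, for all large $n$ there is a mean with $d(\bM,\cA)^2>c'\kappa^2\Delta(\bM)^2$. Part A shows that $\Delta(\bM)>0$. \epr

\end{document}
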